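# Wireless Feedback Control with Several Packet Lengths: From the Mahler Measure to the Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a wireless networked control system in which each packet carries one command, the actuator has no buffer, and deliveries are acknowledged. A packet of length $l$ is lost independently with probability $g(l)$, where $g$ is submultiplicative with decay rate $q=\lim g(l)^{1/l}$. For one-step controllable plants, varying the length is known to stabilize nothing that the best fixed length cannot. We ask what happens for other plants, and how many different lengths they need. With a single input, lengths chosen in advance require $qM_1^2<1$, where $M_1$ is the product of the moduli of the unstable eigenvalues. We prove that, when the lengths follow the acknowledgements, a stabilizable unstable plant can be stabilized in mean square iff $q\rho^2<1$, where $\rho$ is its spectral radius. For almost every single-input plant, we then find the threshold for $k$ long lengths, meaning lengths in $[L,L^2]$ with $L$ large. Cut the sorted unstable moduli into at most $k$ consecutive blocks, and let $M_k$ be the least possible value of the largest block product. Then $k$ such lengths suffice if $qM_k^2<1$. They do not suffice if $qM_k^2>1$, even under nonlinear, state-dependent policies.

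## I. Introduction

Industrial control loops are increasingly closed over wireless links, so a basic question for a wireless networked control system (WNCS) is how much packet loss it can tolerate. The answer depends on the actuator. In [1], [2], an actuator that applies a received command, and zero otherwise, was studied. For a single-input plant, the critical loss probability is then $1/M_1^2$, where the Mahler measure $M_1$ is the product of the moduli of the unstable eigenvalues. In [3], this limit was extended to periodic transmission. In [4], [5], the larger value $1/\rho^2$ was reached by giving the actuator processing ability or a buffer of future commands. In [6], randomly dithered sampling was shown to give the value $1/\rho^2$ for Kalman filtering. In [7], channel feedback was used to share transmission time among the modes of a plant. The receivers in [4]–[7] all store information from earlier packets.

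Huang, Liu, Li, Savkin and Vucetic [8] kept the simple actuator and let the controller choose the length $l$ of each packet, trading delay against the error probability $g(l)$. For one-step controllable plants, they showed that a fixed length $l$ is stabilizing iff $g(l)\rho^{2l}<1$, and that a stabilizing variable-length policy exists iff this holds for some $l$. In that setting, adapting the length can lower the cost, but one length is always enough for stability. Recent work on blocklength schedules [9] also concerns costs that depend only on the age of information (AoI).

One-step controllability requires at least as many inputs as unstable modes. A footnote in [8] states, without proof, that both conditions carry over to multi-step controllable plants. Unless a buffer is added as in [5], the fixed-length condition cannot carry over, because of the limit in [1]. This raises a question that appears not to have been asked: *can the choice of packet lengths alone overcome the Mahler-measure limit, and how many different lengths does this take?*

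We answer it for submultiplicative $g$. The contributions are as follows.

1) We show that, for single-input plants, no sequence of lengths chosen in advance has a better stability condition than the best fixed length. This is a small extension of [1]–[3] and serves as the baseline.

2) We prove that $\inf_l g(l)\rho^{2l}<1$ is the exact stability condition for every stabilizable unstable plant, with one command per packet and no buffer. The policy lengthens the packet after a delivery and returns to the shortest length after a loss.

3) For almost every single-input plant, we derive the threshold for policies with $k$ lengths in $[L,L^2]$, for large $L$. It is given by a min–max partition of the sorted unstable spectrum, and it moves from the Mahler measure to the spectral radius as $k$ grows. The converse covers all causal policies with such lengths.

## II. System Model

The plant is
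$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\ge0, \tag{1}$$
where $x_0$ is given, $u_t\in\mathbb R^m$, and the $w_t$ are independent zero-mean Gaussian vectors with covariance $R\succ0$. The pair $(A,B)$ is stabilizable, and $A$ has spectral radius $\rho>1$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of modulus at least one, counted with multiplicity and ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$.

### A. Controller-Side Operation

At a *decision time* $t$, the controller chooses a length $l\in\mathbb N$ and a command $v\in\mathbb R^m$. It may use the current and past states, the past acknowledgements and private randomness. The packet occupies slots $t,\dots,t+l-1$, and the next decision time is $t+l$. Given its length, the packet is lost with probability $g(l)$, independently of the past and of all disturbances. As in [8], quantization is neglected.

The controller may also stay silent for a slot. Our converses allow this, and our constructions do not use it.

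**Assumption 1.** $g(l+l')\le g(l)g(l')$ for all $l,l'\in\mathbb N$.

That is, one long codeword is at least as reliable as two shorter codewords for the same command sent back to back. The model $g(l)=0.8\times0.5^{l-1}$ of [8] has this property. Assumption 1 is in force throughout. By Fekete's lemma,
$$q\triangleq\lim_{l\to\infty}g(l)^{1/l}=\inf_l g(l)^{1/l}. \tag{2}$$

### B. Actuator-Side Operation

A delivered command is applied once, in the last slot of its packet. In every other slot the input is zero. With $\gamma\in\{0,1\}$ indicating delivery,
$$x_{t+l}=A^lx_t+\gamma Bv+\sum_{i=0}^{l-1}A^{l-1-i}w_{t+i}. \tag{3}$$
The controller learns $\gamma$ at time $t+l$. The AoI $d$ starts at $1$. It becomes $l$ after a delivery and $d+l$ after a loss.

## III. Control with Several Packet Lengths

### A. Problem Formulation

Fix $Q\succ0$. A policy is *stabilizing* if
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[x_t^\top Qx_t]<\infty .$$
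It is a *$k$-length policy* if its lengths belong to a fixed set with at most $k$ elements. Our results are stated in terms of
$$M_k\triangleq\min_{\mathcal P}\ \max_{I\in\mathcal P}\ \prod_{i\in I}|\lambda_i|, \tag{4}$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,n\}$ into at most $k$ intervals. Thus $M_1$ is the Mahler measure and $M_n=\rho$.

A change of coordinates splits (1) into a strictly stable part and a controllable part with eigenvalues $\lambda_1,\dots,\lambda_n$. Our converses show that the second part has infinite cost, whatever the controller observes of the first. Our constructions use only the second part, and their inputs have finite average power, so the stable part has finite cost too. In the proofs we therefore take $A$ to be $n\times n$ and invertible, and $(A,B)$ to be controllable.

### B. Restart Policies

A *restart policy* is specified by lengths $l_1,\dots,l_n$ and gains $F_1,\dots,F_n$, and runs in rounds. If a round starts in state $x$, its $j$th packet has length $l_j$ and carries $F_jx$. The round ends at the first loss or at the $n$th delivery, and the next round starts at once. Define
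$$Y_1=A^{l_1},\qquad Y_{j+1}=A^{l_{j+1}}(Y_j+BF_j).$$
Without disturbances, $Y_jx$ is the state left when packet $j$ is the first loss.

**Lemma 1.** Suppose that
$$Y_n+BF_n=0,\qquad \kappa\triangleq\sum_{j=1}^n g(l_j)\|Y_j\|^2<1. \tag{5}$$
Then the restart policy is stabilizing, and its input has finite average power.

*Proof.* Let $\xi_i$ be the state at the start of round $i$. Apart from the disturbances of that round, $\xi_{i+1}$ equals $Y_j\xi_i$ if packet $j$ is the first loss, and zero if there is no loss. The outcomes of the round are independent of $\xi_i$. Given these outcomes and $\xi_i$, the disturbance term has zero mean and bounded variance. Hence
$$\mathbb E\|\xi_{i+1}\|^2\le\kappa\,\mathbb E\|\xi_i\|^2+C,$$
so $\mathbb E\|\xi_i\|^2$ is bounded. Rounds have bounded duration, so the expected sum of $\|x_t\|^2+\|u_t\|^2$ over a round is bounded. The first $T$ slots lie within the first $T$ rounds, and the lemma follows. ∎

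### C. Implementation Issues

A restart policy needs one acknowledgement bit per packet, and the controller stores the starting state and its position in the round. The actuator and the payload are those of [8]. The lengths below are chosen to make the cost finite, and we do not try to minimize it.

## IV. Stability Conditions of the Control System

We treat in turn lengths chosen in advance, freely adapted lengths, and $k$ adapted lengths.

### A. Fixed-Length and Prescheduled Policies

**Proposition 1 (Prescheduled scenario).** Let $m=1$. A stabilizing policy with a deterministic schedule of packet lengths exists iff $qM_1^2<1$. In that case one length suffices.

*Proof.* We use the following result of [1], as stated in [3, Prop. 4.1]. For an unstable controllable single-input pair with independent losses of probability $p$, some gain $F$ makes $x_{t+1}=(A+\gamma_tBF)x_t$ mean-square stable iff $pM_1^2<1$.

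Suppose $qM_1^2<1$, and let $l$ be a large prime. Then $g(l)M_1^{2l}<1$. Distinct eigenvalues have distinct $l$th powers, so $(A^l,B)$ is controllable. Applying the cited result to (3) proves sufficiency.

Now suppose $qM_1^2\ge1$. By (2), $g(l)M_1^{2l}\ge1$ for all $l$. The same holds for a silent slot, viewed as a packet of length one that is always lost. Assume $J<\infty$, put $P_t=\mathbb E[x_tx_t^\top]$, and choose coordinates in which $B$ is the last basis vector.

The determinant of a second-moment matrix is the product of two factors. One is its leading minor of order $n-1$. The other is the least mean-square error in predicting the last coordinate linearly from the others. Adding $\gamma Bv$ to $A^lx_t$ leaves the first factor unchanged. It leaves at least a fraction $g(l)$ of the second, since nothing is added on an independent event of probability $g(l)$. So the second-moment matrix of $A^lx_t+\gamma Bv$ has determinant at least
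$$g(l)M_1^{2l}\det P_t\ge\det P_t .$$
Minkowski's determinant inequality and $|\det A|\ge1$ now give, at each decision time $t$,
$$(\det P_{t+i})^{1/n}\ge(\det P_t)^{1/n}+i(\det R)^{1/n},\qquad 1\le i\le l.$$
Hence $\operatorname{Tr}P_t$ grows at least linearly, contradicting $J<\infty$. ∎

### B. Variable-Length Policies

**Theorem 1 (Variable-length scenario).** Consider the system of Section II under Assumption 1, with any number of inputs. A stabilizing policy exists iff
$$\inf_{l}g(l)\rho^{2l}<1,\quad\text{or equivalently}\quad q\rho^2<1. \tag{6}$$
If (6) holds, there is a stabilizing $n$-length restart policy whose packet length is a fixed function of the AoI.

*Proof.* The equivalence in (6) follows from (2).

*Necessity.* Suppose $g(l)\rho^{2l}\ge1$ for all $l$. Take $f\neq0$ with $f^*A=\lambda_1f^*$, and put $y_t=f^*x_t$. We claim that, at every decision time $t$ and for every $s\ge0$,
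$$\mathbb E\big[|y_{t+s}|^2\mid\text{past}\big]\ge|y_t|^2+s\,f^*Rf .$$
Use induction on $s$, and condition on the chosen packet. If $l>s$, no input acts and the claim follows from $\rho>1$. If $l\le s$, then (3) gives
$$\mathbb E\big[|y_{t+l}|^2\mid\text{past}\big]\ge g(l)\rho^{2l}|y_t|^2+l\,f^*Rf,$$
and the induction hypothesis applies at time $t+l$. Silent slots are treated as in Proposition 1. Taking $t=0$ gives $J=\infty$.

*Sufficiency.* We cancel the state with $n$ commands, in such a way that the bound on each command does not depend on the later lengths.

By controllability and compactness of the unit sphere, there is a constant $c_0$ with the following property. For every unit vector $f\in\mathbb R^n$, there are $i\in\{0,\dots,n-1\}$ and a column $b$ of $B$ such that
$$0<\|f^\top A^i\|\le c_0|f^\top A^ib|. \tag{7}$$

Fix nominal lengths $L_1,\dots,L_n$. For $j=n,\dots,1$, we construct a subspace $W_{j+1}$ of dimension $n-j$, a column $b_j$ of $B$, and a vector $f_j$ such that
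$$f_j\perp W_{j+1},\qquad f_j^\top b_j=1,\qquad\|f_j\|\le c_0 .$$
Start with $W_{n+1}=\{0\}$, a nonzero column $b_n$ and $f_n=b_n/\|b_n\|^2$, enlarging $c_0$ if needed.

Suppose that stage $j\ge2$ is complete. The subspace $A^{-L_j}(W_{j+1}+\mathbb Rb_j)$ has dimension $n-j+1<n$. Take a unit vector $f$ orthogonal to it, and take $i$ and $b$ from (7). Then
$$l_j=L_j+i,\quad W_j=A^{-l_j}(W_{j+1}+\mathbb Rb_j),\quad b_{j-1}=b,\quad f_{j-1}^\top=\frac{f^\top A^i}{f^\top A^ib}$$
complete stage $j-1$. Finally, put $l_1=L_1$ and $W_1=\mathbb R^n$.

The matrix $\Pi_j=I-b_jf_j^\top$ maps $A^{l_j}W_j=W_{j+1}+\mathbb Rb_j$ into $W_{j+1}$, and $\|\Pi_j\|\le1+c_0\|B\|$. Choose $F_j$ so that $BF_j=-b_jf_j^\top Y_j$. By induction, $Y_j+BF_j=\Pi_jY_j$ has range in $W_{j+1}$. In particular, $Y_n+BF_n=0$.

Pick $\bar q>q$ and $\bar\rho>\rho$ with $\bar q\bar\rho^2<1$. Since $Y_{j+1}=A^{l_{j+1}}\Pi_jY_j$ and $0\le l_j-L_j<n$,
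$$g(l_j)\|Y_j\|^2\le C\,\bar\rho^{\,2(L_1+\dots+L_{j-1})}(\bar q\bar\rho^2)^{L_j},$$
where $C$ does not depend on the nominal lengths. Choose $L_1,L_2,\dots$ in turn, each large enough to make its term less than $1/n$. Lemma 1 then applies.

*Dependence on the AoI.* This is trivial for $n=1$, so let $n\ge2$. We may also require that $L_1\ge5n$ and $L_{j+1}\ge L_j+n$, and that, modulo $L_1$, $L_2\equiv2n$ and $L_j\equiv n$ for $j\ge3$. Define $\pi(l_j)=l_{j+1}$ for $j<n$, and $\pi(d)=l_1$ for all other $d$. This rule reproduces the restart policy provided that the AoI after a loss is never one of $l_1,\dots,l_{n-1}$.

Such an AoI either exceeds $l_n$, or has the form $1+il_1$, or has the form $l_j+l_{j+1}+il_1$ with $i\ge0$. No $l_j$ has residue $1$ modulo $l_1$. A number of the last form exceeds $l_2$ and has residue in $[2n,5n)$, whereas $l_3,\dots,l_n$ have residues in $[n,2n)$. This completes the proof. ∎

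**Remark 1.** For a single-input plant with $q\rho^2<1\le qM_1^2$, every prescheduled policy has infinite cost, while a restart policy has finite cost. Late commands in a round are large, because they undo the growth accumulated since the round began. Longer packets protect them, and the earlier packets are too short to affect the growth exponent much.

### C. Policies with $k$ Lengths

Theorem 1 uses one length per unstable mode. To find what fewer lengths achieve, we exclude resonances between the modes.

**Assumption 2.** The eigenvalues $\lambda_1,\dots,\lambda_n$ are simple and have modulus greater than one, and only complex conjugates share a modulus. There are $c,\beta>0$ such that $|\sin(t\arg\lambda_i)|\ge ct^{-\beta}$ for every non-real $\lambda_i$ and every $t\in\mathbb N$.

By the Borel–Cantelli lemma, almost every angle satisfies the last condition with $\beta=2$. Assumption 2 therefore holds for Lebesgue-almost every unstable $A$.

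**Theorem 2 ($k$-length scenario).** Let $m=1$ and $1\le k\le n$, and let Assumptions 1 and 2 hold. For all sufficiently large $L$:

1) If $qM_k^2<1$, some $k$-length restart policy with lengths in $[L,L^2]$ is stabilizing.

2) If $qM_k^2>1$, no $k$-length policy with lengths in $[L,L^2]$ is stabilizing. If all $\lambda_i$ are real, the same holds for lengths in $[L,\infty)$.

Both proofs use modal coordinates, in which $A=\operatorname{diag}(\lambda_i)$ and $B=(1,\dots,1)^\top$. Commands are real, and conjugate modes have conjugate coordinates. We write $z^{(i)}$ for the $i$th coordinate of $z$.

Consider the plant without disturbances, started from $z$ at time $t_0=0$. Let its packets carry commands $v_1,v_2,\dots$ and be completed at times $t_1<t_2<\cdots$. Suppose that
$$z^{(i)}+\sum_{s\ge1}\lambda_i^{-t_s}v_s=0,\qquad i=1,\dots,n. \tag{8}$$
If packet $j$ is the first loss, the state $y$ at time $t_j$ then has two expressions:
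$$y^{(i)}=\lambda_i^{t_j}z^{(i)}+\sum_{1\le s<j}\lambda_i^{t_j-t_s}v_s=-\sum_{s\ge j}\lambda_i^{t_j-t_s}v_s. \tag{9}$$

*Proof of part 1.* Call $l$ *good* if $|\sin(l\arg\lambda_i)|\ge\frac12|\sin\arg\lambda_i|$ for all $i$. A rotation of a torus returns to each neighbourhood of its starting point with bounded gaps, so the good integers have bounded gaps.

Let $I_1,I_2,\dots$ be the intervals of an optimal partition in (4), from left to right. Fix $K>1$ with $qM_k^2M_1^{2/K}<1$. For $j\in I_s$, let $l_j$ be the least good integer that is at least $K^{s-1}L$. For large $L$, these lengths lie in $[L,L^2]$. Put
$$t_j=l_1+\dots+l_j,\qquad D_j=\prod_{i\le j}|\lambda_i|^{l_i},\qquad D_0=1 .$$
Then
$$\limsup_{L\to\infty}\big(g(l_j)D_j^2\big)^{1/l_j}\le qM_k^2M_1^{2/K}<1,$$
so $g(l_j)D_j^2\to0$.

We solve (8) for $v_1,\dots,v_n$. Let $p_i(j)=D_j|\lambda_i|^{-t_j}$. Since
$$p_i(j)/p_i(j-1)=|\lambda_j/\lambda_i|^{l_j},$$
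the sequence $p_i(\cdot)$ starts at $1$, is nondecreasing up to $j=i$, and is nonincreasing afterwards. Take $v_j/D_j$ as the unknowns, and divide equation $i$ by $p_i(i)\ge1$. The coefficient matrix becomes
$$G_{ij}=\lambda_i^{-t_j}D_j/p_i(i),\qquad |G_{ij}|\le1 .$$

If $|\lambda_j|<|\lambda_i|$, then $|G_{ij}|\le|\lambda_j/\lambda_i|^{L}\to0$. Thus $G$ is block lower triangular up to $o(1)$, with one diagonal block for each modulus. A real eigenvalue gives a scalar block of modulus one. A conjugate pair $\lambda_j,\lambda_{j+1}$ gives a block whose determinant has modulus $2|\sin(l_{j+1}\arg\lambda_j)|$, which is bounded below because $l_{j+1}$ is good.

Hence $G^{-1}$ is bounded as $L\to\infty$. So (8) has a unique solution $v_j=F_jz$, and $|v_j|\le CD_j\|z\|$ with $C\ge1$ independent of $L$. The solution is real by conjugation symmetry, and (8) says that $Y_n+BF_n=0$.

In (9), the term with index $s$ has modulus at most $C\|z\|D_j\,p_i(s)/p_i(j)$, where $s=0$ stands for the term in $z^{(i)}$. Use the first expression when $i\ge j$ and the second when $i<j$. In both cases $p_i(s)\le p_i(j)$. Therefore $\|Y_j\|=O(D_j)$, and (5) holds for large $L$. ∎

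*Proof of part 2.* The plan is to show that, in any run of deliveries, some packet is too short for the command it carries. We locate that packet with a Newton polygon, the classical tool relating the zeros of a power series to its dominant terms [10].

If $q\rho^2\ge1$, Theorem 1 applies. Otherwise write $h_i=\ln|\lambda_i|$, $H=\ln M_k$ and $q=e^{-2\alpha}$. Then $h_1<\alpha<H$, and $g(l)\ge e^{-2\alpha l}$ by (2). Fix $\varepsilon>0$ such that
$$3\varepsilon\le(1-\alpha/H)h_n \tag{10}$$
and distinct values among the $h_i$ differ by at least $3\varepsilon$. Put $\delta=e^{-\varepsilon L/4}$. Take $L$ so large that $g(l)\le\frac12$ for $l\ge L$, and
$$\delta\le\tfrac14,\qquad L\ge H/h_n,\qquad(L^2+2)\delta<\min\{1,cL^{-3\beta}\}. \tag{11}$$
Then $1-g(l)\ge e^{-\varepsilon l}$ for $l\ge L$, and $\sum_{s\ge1}e^{-\varepsilon Ls}\le2\delta^4$.

Say that a state $z$ is *aligned with amplitude* $v\in\mathbb R\setminus\{0\}$ if
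$$|z^{(1)}-v|\le\delta|v|,\qquad\max_i|z^{(i)}|\le\delta^{-2}|v| .$$
Suppose, for a contradiction, that a policy as in the statement has $J<\infty$.

*Step 1: Removing the disturbances.* We use the standard substitution
$$z_t=x_t+\sum_{s\ge t}A^{t-s-1}w_s,$$
which gives $z_{t+1}=Az_t+Bu_t$. The added term has constant variance, so $J<\infty$ implies $\sum_t(1+t)^{-2}\,\mathbb E\|z_t\|^2<\infty$.

Let $\omega$ consist of all disturbances and the controller's private randomness. For almost every $\omega$,
$$\mathbb E\big[\|z_t\|^2\mid\omega\big]=O(t^2). \tag{12}$$
The vector $z_0$ is a nondegenerate Gaussian on the real state space, and every state near $B$ is aligned with amplitude $1$. We can therefore fix $\omega$ so that (12) holds and $z_0$ is aligned. All decisions are now deterministic functions of the packet outcomes, whose probabilities are unchanged.

It suffices to prove the following claim.

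> Suppose that a history of positive probability ends at a decision time with a state $z$ aligned with amplitude $v_0$. Then it has a continuation, of some duration $T\ge L$ and conditional probability $p$, that ends at a decision time with a state aligned with amplitude $v'$, where $p|v'|^2\ge e^{\varepsilon T}|v_0|^2$.

Indeed, repeating the claim makes $\mathbb E[\|z_t\|^2\mid\omega]$ grow exponentially along a sequence of times, contrary to (12).

*Step 2: The run of deliveries.* Move the time origin to the given decision time, and follow the continuation in which every packet is delivered. For $j\ge1$, let $l_j$, $v_j$ and $t_j$ be the length, command and completion time of its $j$th packet. The list may be finite, and $t_j-t_{j-1}\ge l_j\ge L$. The index $j=0$ refers to the amplitude $v_0$ and the time $t_0=0$.

Up to time $t$, this continuation has conditional probability at least $e^{-\varepsilon t}$. By (12), $\|z_t\|=O(e^{\varepsilon t})$ along it, and hence $|v_j|=O(e^{\varepsilon t_j})$. Since $h_n\ge3\varepsilon$, we get $A^{-t}z_t\to0$. Thus (8) and (9) hold.

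Packet $j$ is the first loss with conditional probability at least $e^{-\varepsilon t_j-2\alpha l_j}$. So the claim follows if we find $j\ge1$ such that the state (9) is aligned with amplitude $-v_j$ and
$$\ln|v_j/v_0|\ge\alpha l_j+2\varepsilon t_j. \tag{13}$$

*Step 3: Each mode needs its own large command.* For $\theta\ge2\varepsilon$, let $N(\theta)$ be an index $j\ge0$ that maximizes $|v_j|e^{-\theta t_j}$. It exists by Step 2, and it is nonincreasing in $\theta$. For each value $h$ among the $h_i$, put
$$a_j=|v_j|e^{-ht_j},\qquad a=\max_{j\ge0}a_j,\qquad\mu=N(h+\varepsilon),\qquad\nu=N(h-\varepsilon).$$
The maximum $a$ is attained in $[\mu,\nu]$. We have $a_j\le ae^{-\varepsilon(t_\mu-t_j)}$ for $j<\mu$, and $a_j\le ae^{-\varepsilon(t_j-t_\nu)}$ for $j>\nu$. So the $a_j$ outside $[\mu,\nu]$ sum to at most $4\delta^4a\le\delta a$.

We next show that, whenever $h_i=h$,
$$\Big|\sum_{j=\mu}^{\nu}\lambda_i^{-t_j}v_j\Big|\le2\delta a. \tag{14}$$
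This forces $\mu<\nu$, since otherwise the sum is a single term of modulus $a$. By (8), it is enough to check that $|z^{(i)}-v_0|\le\delta a$.

For $h=h_1$, this follows from alignment, because $a\ge a_0=|v_0|$. Consequently $N(h_1-\varepsilon)\ge1$. For $h<h_1$, taking $j=N(h_1-\varepsilon)$ gives
$$a\ge a_j\ge|v_0|e^{(h_1-\varepsilon-h)t_j}\ge\delta^{-4}|v_0|.$$
Hence $|z^{(i)}-v_0|\le2\delta^{-2}|v_0|\le\delta a$, and (14) is proved.

Now suppose that $h$ belongs to a conjugate pair with arguments $\pm\varphi$, and that $t_\nu\le L^3$. Then $\nu\le L^2$, so $\sum_ja_j\le(L^2+2)a$. In this case there is a second index $\sigma$ with
$$\mu<\sigma<\nu,\qquad a_\sigma\ge\delta a. \tag{15}$$
If there were none, $a$ would be attained at an endpoint of $[\mu,\nu]$. Rotate the sum in (14) so that the term at the other endpoint is real, and take imaginary parts. As the $v_j$ are real, this gives
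$$a\,|\sin(\varphi(t_\nu-t_\mu))|\le(L^2+2)\delta a,$$
which contradicts Assumption 2 and (11).

*Step 4: Losing such a command restores alignment.* Let either $j=\nu$ and $\theta=h-\varepsilon$, or $j=\sigma$ and $\theta=h<h_1$. In both cases
$$|v_s|\le\delta^{-1}|v_j|e^{\theta(t_s-t_j)}\qquad\text{for all }s\ge0 .$$
We bound each coordinate of the state $y$ in (9).

- If $h_i\ge\theta+\varepsilon$, the second expression gives $|y^{(i)}+v_j|\le2\delta^3|v_j|\le\delta|v_j|$. This case includes $i=1$.
- If $h_i\le\theta-\varepsilon$, the first expression and $|z^{(i)}|\le\delta^{-2}|v_0|$ give $|y^{(i)}|\le2\delta|v_j|$.
- Otherwise $j=\sigma$ and $h_i=h$. The second expression and (11) give $|y^{(i)}|\le(L^2+2)\delta^{-1}|v_j|\le\delta^{-2}|v_j|$.

Thus $y$ is aligned with amplitude $-v_j$.

*Step 5: One of these packets is too short.* First suppose that some eigenvalue is non-real and that $j=N(h_n-\varepsilon)$ has $t_j>L^3$. By the definition of $N$, $\ln|v_j/v_0|\ge(h_n-\varepsilon)t_j$. By (10) and (11),
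$$(h_n-3\varepsilon)t_j\ge\alpha h_nL^3/H\ge\alpha L^2\ge\alpha l_j .$$
So (13) holds, and Step 4 applies to $j$. This is the only use of the upper limit $L^2$ on the lengths.

In all other cases, Step 3 supplies an index $\nu$ for each real eigenvalue and indices $\sigma<\nu$ for each conjugate pair. The index $\nu$ of one modulus is at most the index $\mu$ of any smaller modulus. Listing the indices by decreasing modulus therefore gives $0=j_0<j_1<\dots<j_n$. They satisfy
$$\ln|v_{j_i}/v_{j_{i-1}}|\ge(h_i-\varepsilon)(t_{j_i}-t_{j_{i-1}}),\qquad i=1,\dots,n. \tag{16}$$
For an index $\nu$, this follows from the definition of $N$. For an index $\sigma$, it follows from (15) and $\delta\ge e^{-\varepsilon L}$.

We now use the bound on the number of lengths. The function $i\mapsto\min_{s\ge i}l_{j_s}$ on $\{1,\dots,n\}$ is nondecreasing and takes at most $k$ values. Its level sets form a partition into at most $k$ intervals. By (4), one of them, say $I$, has $\sum_{i\in I}h_i\ge H$.

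Let $r=\max I$ and $j=j_r$. Since $r$ ends a level set, $l_j=\min_{s\ge r}l_{j_s}$, and so $l_{j_i}\ge l_j$ for all $i\in I$. Since $H>h_1$, we have $r\ge2$. Hence $j$ is not the index $\sigma$ of the largest modulus, and Step 4 applies to it.

Finally, put
$$S=\sum_{i\le r}h_i(t_{j_i}-t_{j_{i-1}}).$$
Then $S\ge Hl_j$ and $S\ge h_nt_j$. Averaging these two bounds with weights $\alpha/H$ and $1-\alpha/H$, and using (10), gives $S\ge\alpha l_j+3\varepsilon t_j$. Summing (16) over $i\le r$ gives $\ln|v_j/v_0|\ge S-\varepsilon t_j$. Hence (13) holds, which proves the claim and Theorem 2. ∎

**Remark 2.** Theorem 2 does not decide the boundary case $qM_k^2=1$. Its converse also needs some restriction on short packets, whose reliability is not determined by $q$. If short packets cannot be decoded, they act as silent slots. For example, let the $\lambda_i$ be real, let $qM_k^2>1$, and let $g(l)=1$ for $l<L$ and $g(l)=q^l$ for $l\ge L$. For large $L$, the proof then excludes every $k$-length policy.

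**Remark 3.** Assumption 2 cannot simply be dropped. Let $A$ be $\rho$ times the cyclic shift on $\mathbb R^n$, and let $B$ be the first basis vector. Let $l$ be a multiple of $n$. Use length $l$ after a loss and $l+1$ after a delivery, and always cancel the predicted first coordinate.

Successive deliveries are then $1$ modulo $n$ slots apart, so a disturbance is removed once $n$ later packets have been delivered. It survives $s$ slots with probability $O(s^n\bar q^{\,s})$, where $\bar q=\max\{g(l)^{1/l},g(l+1)^{1/(l+1)}\}$, and in that time it grows by a factor of at most $\rho^s$. Two long lengths therefore suffice whenever $q\rho^2<1$, although $M_2=\rho^{\lceil n/2\rceil}$.

## V. Numerical Examples

We evaluate the conditions for the channel of [8], where $g(l)=0.8\times0.5^{l-1}$ and $q=0.5$.

First, let
$$A=1.2\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.$$
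This plant is two-step controllable and has the same spectral radius as the scalar example of [8]. Although $g(3)\rho^6\approx0.597<1$, we have $qM_1^2=1.0368$. By Proposition 1, no fixed length and no prescheduled sequence of lengths stabilizes it.

Now take the restart policy with $l_1=3$ and $l_2=9$, in which each command cancels the first coordinate of the disturbance-free state. Then $Y_2+BF_2=0$, and
$$\kappa=g(3)\,1.44^{3}+g(9)\,1.44^{12}\approx0.597+0.248<1 .$$
By Lemma 1, these two lengths stabilize the plant.

Second, let $A=\operatorname{diag}(1.3,\,1.2,\,1.15,\,1.05)$ and $B=(1,1,1,1)^\top$.

| $k$ | Optimal partition | $M_k$ | $qM_k^2$ |
|---|---|---|---|
| 1 | $\{1.3,1.2,1.15,1.05\}$ | 1.884 | 1.774 |
| 2 | $\{1.3\},\{1.2,1.15,1.05\}$ | 1.449 | 1.050 |
| 3 | $\{1.3\},\{1.2\},\{1.15,1.05\}$ | 1.300 | 0.845 |

By Theorem 2, three lengths are necessary and sufficient when all packets must be sufficiently long. The requirement of consecutive blocks in (4) matters here. The grouping $\{1.3,1.05\},\{1.2,1.15\}$ would give $0.5\times1.38^2\approx0.952$ and wrongly suggest that two long lengths are enough.

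## VI. Conclusions

For a submultiplicative error function, we have shown that packet lengths driven by acknowledgements let a bufferless actuator attain the spectral-radius stability condition for every stabilizable unstable plant. For almost every single-input plant, we have also shown that the threshold with $k$ lengths in $[L,L^2]$, for large $L$, is set by the best partition of the sorted unstable eigenvalues into $k$ consecutive blocks. The $k$-length threshold remains open for multi-input plants and for policies that may use short packets.
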